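# Acyclic blow-ups of transport networks in the search for equilibria under bounded congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies how much a transport network must be blown up to become acyclic without losing its good routes. Edge costs are not known in advance: they lie between the free-flow times and $\kappa$ times these values. A single acyclic blow-up must contain a $(1+\varepsilon)$-shortest route for every such cost vector and every source–sink pair.

Let the network have $m$ edges, with free-flow times within a polynomial ratio of each other, and put $J=\lceil\kappa\ln(2/\varepsilon)\rceil$. We prove that every directed network has such a blow-up of size $m\exp(O(\sqrt{J\ln m\ln\ln m}))$. For planar networks with symmetric two-way roads, size $m(2+J^{-1}\ln m)^{O(J)}$ suffices. For $\kappa\ge1500$, $\varepsilon\le1/8$ and $J\le\ln m$, the planar bound is optimal up to the constant in the exponent, already for one pair in a square lattice. If the logit sum over all paths converges with a margin, blow-ups of the same kind also approximate the characteristic function used to find stochastic equilibria.

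**Keywords:** equilibrium flow distribution, characteristic function of a graph, non-adaptive Ford–Bellman method, acyclic graph.

## 1. Introduction

In [1] the search for stochastic equilibria in the Beckmann and stable dynamics models was carried out through a smooth dual problem. Each iteration requires the gradient of the characteristic function of the graph [2]. The smoothed Ford–Bellman method computes it in $O(SHm)$ operations, where $S$ is the number of sources and $H$ bounds the number of edges in a path. For a Manhattan network $H$ is of order $\sqrt m$. It was observed in [1, §5] that the factor $H$ disappears on acyclic graphs, and it was suggested that one might obtain acyclicity by blowing up the graph several times. The present paper investigates to what extent this is possible.

The difficulty is that the equilibrium costs are unknown when the blow-up is chosen. One can keep only the edges leading away from the source, as Dial does [3]. But if these edges are selected at free-flow costs, the detours that congestion makes attractive are lost. If they are selected anew at each iteration, there is no longer one fixed convex problem. We therefore ask for one blow-up that serves all costs within a factor $\kappa$ of the free-flow times. Equivalently, we ask for a fixed sequence of edge relaxations that approximates shortest paths for all these costs.

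The two extreme cases have been studied.

- For arbitrary costs and exact distances, fixed relaxation sequences cannot be much shorter than that of Ford–Bellman in the worst case [4, 5].
- For one known cost vector, acyclic graphs that approximate distances were constructed in [6, 7]. The closest result is that of Haeupler, Jiang and Saranurak [8], who obtain size $m^{1+o(1)}$ and accuracy $\varepsilon=1/\operatorname{polylog}m$. Their graph is assembled from shortest-path trees of the given costs, so under congestion its guarantee becomes $\kappa(1+\varepsilon)$.

We show that almost linear size and accuracy $1+\varepsilon$ can be achieved for the whole range of costs at once.

In §2 the problem and the main results are stated. In §3 we treat arbitrary directed networks. For polynomially bounded times, the size is $m^{1+o(1)}$ whenever $J=o(\ln m/\ln\ln m)$. In §§4–5 we prove matching upper and lower bounds for planar two-way networks, the lower bound under the conditions $\kappa\ge1500$, $\varepsilon\le1/8$. In this range, for fixed $\kappa$ and $\varepsilon$, the worst-case blow-up factor is $(\ln m)^{\Theta(J)}$, so a constant factor is impossible. Almost linear size is attainable for all such networks exactly when $J=o(\ln m)$. In §6 the construction is applied to the logit model, assuming that its sum over all paths converges with a margin.

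The results are asymptotic, and the constants have not been optimized. The blow-up is built once, in polynomial time, and does not depend on the demand. Unlike [8], we do not claim an almost linear construction time.

## 2. Problem statement

Let $G=\langle V,E\rangle$ be a directed graph with $m$ edges, without loops or isolated vertices. Paths may repeat vertices and edges. Write $P_{uv}$ for the set of paths from $u$ to $v$, and $g_p(t)$ for the cost of a path $p$ under edge costs $t$. Choose the unit of time so that the free-flow times satisfy $\min_e\bar t_e=1$. For $\kappa\ge1$ and $0<\varepsilon\le1$ put

$$\mathcal T_\kappa=\{t:\ \bar t\le t\le\kappa\bar t\},\qquad N=m\lceil\max_e\bar t_e\rceil,\qquad J(\kappa,\varepsilon)=\lceil\kappa\ln(2/\varepsilon)\rceil .$$

We assume $N\ge16$ and write $\lambda=\lceil\log_2N\rceil$. Implied constants are absolute unless parameters are said to be fixed.

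An *acyclic blow-up* of $G$ is an acyclic graph whose vertices are copies of vertices of $G$. Each of its edges is either a copy of an edge of $G$ or an idle edge, of cost zero, between two copies of one vertex.

It is more convenient to work with words over the alphabet $E$. A word *contains* a path if the path is a subsequence of it. Listing the non-idle edges of a blow-up in a topological order of their tails gives a word that contains the image of each of its paths. Conversely, a word $\omega$ gives a blow-up with $2|\omega|$ edges: start with one copy of each vertex, and for each letter $(u,v)$ create a new copy of $v$, entered from the latest copies of $u$ and $v$.

Let $P^\omega_{uv}\subset P_{uv}$ be the set of paths contained in $\omega$. Call $\omega$ a *$(\kappa,\varepsilon)$-ordering* if

$$\min_{p\in P^\omega_{uv}}g_p(t)\le(1+\varepsilon)\min_{p\in P_{uv}}g_p(t)\tag{1}$$

for all $t\in\mathcal T_\kappa$ and all $u,v$ with $P_{uv}\neq\emptyset$. In the following theorems $J=J(\kappa,\varepsilon)$.

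**Theorem 1.** *Every network has a $(\kappa,\varepsilon)$-ordering of length at most $m\exp(O(\sqrt{J\ln N\ln\ln N}))$. It can be constructed deterministically in time polynomial in $N$ and in this bound.*

A network is *planar two-way* if it arises from an undirected planar graph by replacing each edge with two opposite edges of equal free-flow time. The costs $t$ need not be symmetric.

**Theorem 2.** *Every planar two-way network has a $(\kappa,\varepsilon)$-ordering of length at most $m(2+J^{-1}\ln N)^{O(J)}$.*

**Theorem 3.** *Let $G$ be the two-way square lattice on $\{0,\dots,L\}^2$ with $\bar t\equiv1$, where $L$ is a sufficiently large power of two. Let $\kappa\ge1500$, $\varepsilon\le1/8$ and $J'=\min\{J,\ln L\}$. If (1) holds for all $t\in\mathcal T_\kappa$ and the single pair $u=(0,0)$, $v=(L,0)$, then*

$$|\omega|\ge m\,(2+\ln L/J')^{\Omega(J')}.$$

Both upper bounds follow from a statement that does not mention costs. Replace each edge $e$ by a directed chain of $\lfloor\bar t_e\rfloor$ unit edges, and call the new graph $\hat G$. It has at most $N$ edges. Dividing $t_e$ equally along the chain gives unit edges with costs in $[1,2\kappa]$. Write $|p|$ for the number of edges of a path in $\hat G$.

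Give each unit edge of the chain of $e$ the weight $\mu=N/(m\lfloor\bar t_e\rfloor)\ge1$. The total weight is $N$. The weight $\mu(X)$ of a word $X$ counts letters with multiplicity.

To *project* $X$ to $G$, keep only one least frequent unit edge of each chain and rename it as the original edge. The projection has length at most $m\mu(X)/N$. It contains every path of $G$ whose subdivision is contained in $X$.

Fix integers $K,R\ge1$. Suppose a path in $\hat G$ is written as $p=a_0b_1a_1\cdots b_ka_k$, where $k\ge0$ and the parts may be empty. A *repair* of $p$ is a path $q=a_0c_1a_1\cdots c_ka_k$ in which each *patch* $c_i$ has the same ends as $b_i$. Its *price* is

$$\sum_i|a_i|+\sum_i\bigl(K|c_i|+R\bigr).$$

Prices add under concatenation. A word is *$(K,R,\varepsilon)$-universal* if, for every path $p$ of $\hat G$, it contains a repair of price at most $(1+\varepsilon)|p|$. This condition on the price is equivalent to

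$$K\sum_i|c_i|+Rk\le\sum_i|b_i|+\varepsilon|p|.\tag{2}$$

**Proposition.** *Let $J=J(K,\varepsilon)$. There is a $(K,R,\varepsilon)$-universal word $X$ with*

$$\mu(X)\le NR\exp\bigl(O(\sqrt{J\ln N\ln\ln N})\bigr).\tag{3}$$

*For a planar two-way network there is one with*

$$\mu(X)\le NR\,(2+J^{-1}\ln N)^{O(J)}.\tag{4}$$

The length bounds in Theorems 1 and 2 follow by taking $K=\lceil2\kappa\rceil$, $R=1$ and projecting. Indeed, by (2),

$$g_q(t)\le g_p(t)-\sum|b_i|+2\kappa\sum|c_i|\le g_p(t)+\varepsilon|p|\le(1+\varepsilon)g_p(t).$$

For an edge set $F$, we also write $F$ for a list of its edges and $F^r$ for $r$ repetitions of this list. The word $F^r$ contains all paths in $F$ with at most $r$ edges.

The list of all unit edges repeated $KN+R$ times is universal, since a longer path can be replaced entirely by a shortest one. As $K\le2J$, this proves (3) when $R\ge N$ or $J>\ln N/\ln\ln N$, and it proves (4) when $J>\ln N$. These cases are excluded in §3 and §4 respectively.

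## 3. The sweeping approach for an arbitrary network

The idea is as follows. If the ends of a path are close compared with its length, the path can be patched cheaply. Otherwise some distance function increases substantially along it. Listing edges in order of this function then captures a definite fraction of the path exactly, and the remaining parts are treated recursively.

A *height* on an edge set $F$ is an integer function $h$ on the vertices with $h(v)\le h(u)+1$ for every $(u,v)\in F$. The *climb* of a path is its maximal height minus its initial height. Let $E_a$ list the edges of $F$ going from height $a$ to height $a+1$. A dyadic interval is a set $I=\{k2^i,\dots,(k+1)2^i-1\}$ with $k\in\mathbb Z$, $i\ge0$.

Given words $X_I$, only finitely many of them nonempty, and a word $X_*$, define the *sweep*

$$\Bigl(\prod_{a\in\mathbb Z}\Bigl(\prod_{I:\ \max I=a}X_I\Bigr)E_a\Bigr)\,F\,X_*.\tag{5}$$

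Products denote concatenation, and $a$ runs in increasing order. The next lemma uses a Calderón–Zygmund stopping rule.

**Lemma 1.** *Let $p$ be a path in $F$ with climb $\Delta\ge1$. Let $A\ge1$, and let $s\ge0$ be a function on subpaths of $p$ that is monotone under inclusion. There are a decomposition $p=b_1e_1\cdots b_ne_nb_*$ into single edges $e_i$ and possibly empty blocks, and dyadic intervals $I_1<\dots<I_n$, such that:*

*(a) $b_i$ ends at a height in $I_i$ and never rises above $\max I_i$; moreover $s(b_i)\le2A|I_i|$ and $|I_i|\le\max\{1,s(p)/A\}$;*

*(b) $n+A^{-1}\sum_{i=1}^n s(b_i)\ge\Delta$;*

*(c) if $X_{I_i}$ contains $q_i$ and $X_*$ contains $q_*$, then the sweep (5) contains $q_1e_1\cdots q_ne_nq_*$.*

*Proof.* Let $a_0$ be the initial height and $U=\{a_0,\dots,a_0+\Delta-1\}$. For $a\in U$, let $e(a)$ be the first edge of $p$ that enters height $a+1$. It starts at height $a$, and all earlier heights are at most $a$.

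For a dyadic interval $I$ meeting $U$, let $p_I$ run from the first visit to height $\min(I\cap U)$ to the tail of $e(\max(I\cap U))$. Call $I$ heavy if $s(p_I)>A|I|$. A heavy interval satisfies $|I|<s(p)/A$.

Let $I_1<\dots<I_n$ be the maximal heavy intervals together with the singletons of $U$ that they do not cover. Put $b_i=p_{I_i}$ and $e_i=e(\max(I_i\cap U))$, and let $b_*$ be the rest of $p$.

The parent of a maximal heavy interval is not heavy, so monotonicity of $s$ gives (a). Summing $|I_i|\le1+s(b_i)/A$ gives (b). For $i<n$ we have $\max I_i\in U$, so $e_i$ occurs in $E_{\max I_i}$, between $X_{I_i}$ and $X_{I_{i+1}}$. The edge $e_n$ occurs in the list $F$. This proves (c). ∎

The error at recursion depth $j\ge1$ will be $\delta_j=\theta^j/(1-\theta^j)$, where $\theta=1-1/M$ for a parameter $M\ge2$. Direct substitution gives

$$1+\delta_1=M,\qquad \delta_j=\delta_{j-1}\Bigl(1-\frac{1+\delta_j}{M}\Bigr),\qquad \delta_j\le\varepsilon\ \text{ for } j\ge M\ln\frac2\varepsilon.\tag{6}$$

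We also need a small supply of heights. The next lemma is a version of the directed path covers of [9] and the padded decompositions of [10]; a proof is included for completeness. Write $\operatorname{dist}_F$ for directed distance within $F$, and put $D=2\lambda^2$.

**Lemma 2.** *For every nonempty set $F$ of unit edges and every integer $\rho\ge1$, there is a sequence of clusters $C_1,\dots,C_n\subset F$ such that:*

*(a) $\sum_i\mu(C_i)\le3\mu(F)$;*

*(b) $\operatorname{dist}_F(u,v)\le D\rho$ whenever $u,v$ are tails of edges of one cluster;*

*(c) every path in $F$ with at most $\rho$ edges has the form $p_1\cdots p_n$, where $p_i$ lies in $C_i$ and may be empty.*

*Proof.* We use induction on $|F|$ and prove (a) with the stronger bound $\mu(F)(1+1/\lambda)^{\log_2\mu(F)}$.

Start with $F'=F$. Let $c$ be the tail of an edge of $F'$. Its out-ball $B_k$ consists of the edges of $F'$ whose tail $u$ satisfies $\operatorname{dist}_F(c,u)\le k\rho$. In-balls are defined using $\operatorname{dist}_F(u,c)$.

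Suppose $\mu(B_{\lambda^2})\le\mu(F)/2$ for some $c$ and one of the two directions. Since $\mu(B_0)\ge1$ and $(1+1/\lambda)^{\lambda^2}\ge N$, some $k<\lambda^2$ satisfies $\mu(B_{k+1})\le(1+1/\lambda)\mu(B_k)$. Record $B_{k+1}$, remove $B_k$ from $F'$, and repeat.

When no such $c$ remains, every out-ball $B_{\lambda^2}$ meets every in-ball $B_{\lambda^2}$. So the remaining set $F_0$ satisfies (b).

List the recorded in-balls in order of creation, then $F_0$, then the recorded out-balls in reverse order. Consider a path in the current $F'$ with at most $\rho$ edges. From its first edge in an out-ball $B_k$ onward, it stays in $B_{k+1}$. Symmetrically, up to its last edge in an in-ball $B_k$, it stays in $B_{k+1}$. In either case the rest of the path lies in $F'\setminus B_k$. Hence the list satisfies (c).

Finally, replace each recorded ball by its own sequence of clusters. Properties (b) and (c) hold for the resulting sequence. Each recorded ball has weight at most $\mu(F)/2$, so its clusters weigh at most $\mu(B_k)(1+1/\lambda)^{\log_2\mu(F)}$ in total. The removed sets $B_k$ and $F_0$ partition $F$, which proves the bound. ∎

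*Proof of (3).* The division into large and small clusters below follows [11, 8]. Put $A=M=4K$. Let $Q$ be the least power of two that is at least $8KD$, and let $r_0$ be the least power of two that is at least $\max\{Q,4R\}$. A number $\Gamma\ge2$ will be chosen later.

We construct words $X(F,j)$ over $F$ with the following property: every path $p$ in $F$ with $|p|\le2KN+R$ has a repair in $X(F,j)$ of price at most $(1+\delta_j)|p|$. The induction is on $j$ and, for fixed $j$, on $|F|$. The word $X(\emptyset,j)$ is empty.

*Construction.* For $r=r_0,2r_0,\dots$ we define a word $Y_r$ that serves paths with at most $r$ edges. We take $X(F,j)=Y_r$ for the first $r\ge2KN+R$. Start with $Y_{r_0}=F^{r_0}$.

To obtain $Y_{2r}$, apply Lemma 2 with $\rho=r/Q$. Call a cluster large if its weight exceeds $\mu(F)/\Gamma$. There are at most $3\Gamma$ large clusters. Let $U_r$ be the concatenation of the words $X(C_i,j)$ over the small clusters, in order.

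In each large cluster choose the tail $c$ of an edge, and form two words.

- The word $T_c$ lists $F$ by decreasing distance from the tail to $c$, and then by increasing distance from $c$ to the tail. It contains every shortest path into $c$ followed by every shortest path out of $c$.
- The word $W_c$ is empty if $j=1$. Otherwise it is the sweep for $h=\min\{\operatorname{dist}_F(c,\cdot),N\}$ with $X_*=X(F,j-1)$. For $|I|\le2r$ take $X_I=X(F_I,j-1)$, where $F_I$ consists of the edges of $F$ whose tail has height in $[\min I-2A|I|,\ \max I]$. The other $X_I$ are empty.

Put

$$Y_{2r}=U_r^{\,Q}\Bigl(\prod_cT_cW_c\Bigr)Y_r.$$

*Correctness.* Let $r<|p|\le2r$. Any subpath with at most $r$ edges that avoids the large clusters splits into $Q$ parts with at most $\rho$ edges each. By Lemma 2(c) and induction, it has a suitable repair in $U_r^Q$.

If the first $|p|-r$ edges of $p$ avoid the large clusters, treat them in this way and use $Y_r$ for the rest. Otherwise treat in this way the part before the first edge in a large cluster. The remaining path $p'$ has more than $r$ edges. Let $x,y$ be its ends, $c$ the chosen vertex of that cluster, and $\Delta$ the climb of $p'$ for the corresponding height.

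By Lemma 2(b), the patch $x\to c\to y$ in $T_c$ has at most $D\rho+h(y)\le2D\rho+\Delta$ edges. Its price is at most

$$K\Delta+2KD\rho+R\le K\Delta+|p'|/2.$$

This suffices if $K\Delta\le(1+\delta_j)|p'|/2$. That inequality always holds for $j=1$, because $\Delta\le|p'|$.

If it fails, apply Lemma 1 to $p'$ with $s=|\cdot|$. By part (b),

$$n\ge\Delta-\frac{|p'|}{4K}\ge\frac{1+\delta_j}{M}|p'|.$$

By part (a), $b_i$ lies in $F_{I_i}$: it has at most $2A|I_i|$ edges, ends at a height in $I_i$, and each edge raises the height by at most one. Repair all blocks, including $b_*$, at depth $j-1$. By part (c) the result is contained in $W_c$. By (6), its price is at most

$$|p'|+\delta_{j-1}(|p'|-n)\le(1+\delta_j)|p'|.$$

*Weight.* Let $w(i,j)$ be the largest ratio $\mu(X(F,j))/\mu(F)$ over nonempty $F$ with $\mu(F)<\Gamma^i$, and put $w(0,j)=w(i,0)=0$. There are $O(\lambda)$ values of $r$ and $O(\lambda)$ interval sizes. An edge lies in $2A+1$ sets $F_I$ of each size. Therefore, for some $\Lambda=O(K\lambda^3)$ with $\Lambda\ge1$,

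$$w(i,j)\le r_0+\Lambda\,w(i-1,j)+\Lambda\Gamma\bigl(1+w(i,j-1)\bigr).$$

Induction gives $w(i,j)\le r_0(4\Lambda)^i(4\Lambda\Gamma)^j$.

Let $F$ be the set of all unit edges, and take

$$j=\lceil4K\ln(2/\varepsilon)\rceil\le4J,\qquad \ln\Gamma=\sqrt{\ln N\ln\ln N/J},\qquad i=\lfloor\ln N/\ln\Gamma\rfloor+1.$$

Since $J\le\ln N/\ln\ln N$, we have $\ln\Gamma\ge\ln\ln N$, while $\ln\Lambda$ and $\ln(r_0/R)$ are $O(\ln\ln N)$. This gives the weight bound (3).

A path with more than $2KN+R$ edges is replaced by a single patch, namely the repair of a shortest path with the same ends. This patch has at most $2N$ edges, so its price is at most $2KN+R$. Thus the word is universal.

Each nonempty recursive call does polynomial work and outputs at least one letter of its own. This also proves the time bound in Theorem 1. ∎

## 4. Blow-up of planar networks

For planar networks a bounded number of heights per scale is enough. We also measure blocks by diameter instead of length, which makes $A$ an absolute constant.

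We use the following theorem of Filtser [12, Theorem 1]. *There is a constant $\beta\ge1$ such that, for every undirected edge-weighted planar graph and every $r>0$, there are $O(1)$ partitions of the vertices with two properties. Every cluster induces a subgraph of diameter at most $r$, and every ball of radius $r/\beta$ lies in a cluster of one of the partitions.* The partitions can be found in expected polynomial time.

*Proof of (4).* We may assume that $G$ is connected. Distances in this section are measured in the undirected planar graph underlying $\hat G$. Let $\operatorname{diam}p$ be the diameter of the vertex set of $p$.

*Patches.* There is a word $T$, using each letter $O(\lambda)$ times, that contains for every $p$ a path with the same ends and at most $10\beta\operatorname{diam}p$ edges.

To build it, apply the cited theorem to the original graph with lengths $\lfloor\bar t_e\rfloor$, for $r=1,2,4,\dots$ up to $2\beta N$. In each cluster take a shortest-path tree, and list its edges first toward the root and then away from it. Two original vertices at distance $x>0$ share a cluster for some $r\le2\beta x$. So the list contains a path of length at most $4\beta x$ between them. Replace each edge by its chain, and put a list of all chains at both ends of the word.

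Given $p$, keep the parts before its first and after its last original vertex, and join these two vertices as above. Each kept part lies in one chain. It has at most $3\operatorname{diam}p$ edges, as one sees by considering its middle vertex. If $p$ has no original vertex, keep all of it. This proves the claim about $T$.

*Heights.* Put $A=8\beta$. For $r\ge A$, apply the cited theorem to the graph underlying $\hat G$. For each partition with more than one cluster, let $-h(v)$ be the distance from $v$ to the complement of its cluster; such functions go back to Rao [13]. The function $h$ changes by at most one along an edge.

Suppose $r<\operatorname{diam}p\le2r$. In one partition the start of $p$ has height below $-r/\beta$. The path must leave the cluster of its start, and just before doing so it has height $-1$. Its climb therefore satisfies

$$\Delta\ge r/\beta-1\ge r/(2\beta)\ge2\operatorname{diam}p/A.\tag{7}$$

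*Construction and correctness.* Put $M=20\beta KA$ in (6), and define

$$\Psi(p)=|p|-\operatorname{diam}p/A\ \ge\ |p|/2.$$

We construct words $X_{i,j}$ for $i\ge0$, $j\ge1$. Every path with $\operatorname{diam}p\le2^iA$ will have a repair in $X_{i,j}$ of price at most $|p|+\delta_j\Psi(p)$. In addition, a patch replacing a subpath $b$ will have at most $10\beta\operatorname{diam}b$ edges.

Let $R'=\lceil10\beta KA\rceil+4R$. Let $X_{0,j}$ and $X_{i,1}$ consist of $R'$ lists of all unit edges followed by $T$. This word contains all paths with $|p|\le R'$. For a longer path we have $R\le\Psi(p)/2$. A single patch from $T$ then has a suitable price if $\operatorname{diam}p\le A$ or if

$$10\beta K\operatorname{diam}p\le(1+\delta_j)\Psi(p)/2.\tag{8}$$

For $j=1$, inequality (8) always holds. This settles the base cases.

For $i\ge1$, $j\ge2$, let $X_{i,j}$ be $X_{i-1,j}$ followed by one sweep for each height at scale $r=2^{i-1}A$. In these sweeps $F$ is the set of all unit edges and $X_*=X_{i,j-1}$. For $|I|=2^k$ with $k\le i$, obtain $X_I$ from $X_{\min\{k+1,i\},\,j-1}$ by keeping only the edges whose tail has height within $2A(1+10\beta)|I|$ of $I$. The other $X_I$ are empty.

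The word $X_{i,j}$ begins with the base word. So it remains to consider a path with $r<\operatorname{diam}p\le2r$ that violates (8). Choose a height satisfying (7), apply Lemma 1 with $s=\operatorname{diam}$, and repair the blocks at depth $j-1$.

The repair of a block $b$ stays within distance $(1+10\beta)\operatorname{diam}b$ of its end. By Lemma 1(a) it therefore survives in the corresponding $X_I$, and by Lemma 1(c) the sweep contains the whole repair. Lemma 1(b), inequality (7) and the failure of (8) give

$$\sum_{\text{blocks }b}\Psi(b)\le|p|-\Delta\le\Psi(p)-\frac{\operatorname{diam}p}{A}\le\Bigl(1-\frac{1+\delta_j}{M}\Bigr)\Psi(p).$$

By (6), the price is at most $|p|+\delta_j\Psi(p)$, as required.

*Weight.* Let $w(i,j)$ be the largest multiplicity of a letter in $X_{i,j}$. In the base cases it is $w_0=O(K+R+\lambda)$. An edge is kept for only $O(1)$ intervals of each size, so

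$$w(i,j)\le w(i-1,j)+C\sum_{k=0}^{i}w(k,j-1)$$

with an absolute constant $C$. For $0<x\le1$ we have $\sum_{k\le i}(1+x)^k\le2(1+x)^i/x$. Summing the recurrence over $i$ and using this inequality twice, we obtain by induction on $j$

$$w(i,j)\le w_0(1+x)^i\bigl((4C+1)/x^2\bigr)^{j-1}.$$

All diameters are at most $N$. Hence $X_{\lambda,j}$ is universal for $j=\lceil M\ln(2/\varepsilon)\rceil=O(J)$. Taking $x=J/\lambda$ gives (4). The factor $w_0/R$ is absorbed because $K\le2J$ and $(1+J^{-1}\ln N)^J\ge1+\ln N$. ∎

## 5. A lower bound for the Manhattan network

We prove Theorem 3 in an explicit form. Let $L=2^n$ and $k=\lfloor\kappa/1500\rfloor$. If positive integers $j,g$ satisfy

$$j\le k\log_2\frac1{4\varepsilon},\qquad (g+5)j\le n,\tag{9}$$

then

$$|\omega|\ge\frac{L^2}{64}\Bigl(\frac g{192}\Bigr)^j.\tag{10}$$

To deduce the theorem, take $j=\max\{1,\lfloor c_*J'\rfloor\}$ with a small absolute constant $c_*$, and $g=\lfloor n/j\rfloor-5$. Then (9) holds, and $n/j$ is at least $\ln L/J'$ and exceeds a large constant. Since $m\le8L^2$, the right side of (10) is at least $m(2+n/j)^{j/2}$.

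The proof uses uncongested roads that reverse direction at $j$ chosen scales. Their geometry is modelled on the four-corner Cantor set. The orders they induce are signed lexicographic orders, whose short common subsequences were also exploited in [14].

*The roads.* A *pattern* is a sequence $c=(c_1,\dots,c_j)$ with

$$c_i\in\{n-i(g+5),\dots,n-i(g+5)+g-1\}.$$

There are $g^j$ patterns. Put $c_0=n$ and $a_i=2^{c_i}$, so that $a_i\ge64a_{i+1}$. Put $\nu_i=4$ if $k$ divides $i+1$, and $\nu_i=8$ otherwise.

A *piece* of level $i$ is a path from $(0,0)$ to $(a_i,0)$. The piece of level $j$ is straight, and its edges are called *marked*. For $i<j$, put $b=a_{i+1}$. The piece of level $i$ consists of $a_i/(8b)$ consecutive identical cells. A cell makes the following steps, each of length $b$:

1. Five steps right.
2. Repeated $\nu_i$ times: one up, three left, one up, three right.
3. One step right, $2\nu_i$ down, two right.

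In each run of three steps to the left, replace the middle step by the left–right mirror image of the piece of level $i+1$.

By induction, the piece of level $i$ lies in $[0,a_i]\times[0,a_i/2]$. Its ratio $\ell_i$ of length to width satisfies $\ell_i\le10+(\nu_i/8)\ell_{i+1}$. Hence

$$\ell_i\le1+10\sum_{s\ge0}2^{-\lfloor s/k\rfloor}\le21k.$$

It has at most $a_i$ marked edges. The piece of level $0$ has exactly $2^{-\lfloor j/k\rfloor}L$ marked edges, which is at least $4\varepsilon L$ by (9).

For $y_0\in\{0,\dots,L/2-1\}$, the road $p$ goes up from $(0,0)$ to $(0,y_0)$, follows the piece of level $0$ shifted up by $y_0$, and goes down to $(L,0)$. Its length is at most $22kL$.

*The roads have no large shortcuts.* Let $\|\cdot\|$ be the $\ell_1$ norm. We claim that the part of $p$ between any two of its vertices $u,v$ has

$$\text{at most }693k\|u-v\|\text{ edges and at most }33\|u-v\|\text{ marked edges}.\tag{11}$$

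First prove this for pieces, by downward induction on the level. It is clear for straight segments. Within a piece of level $i<j$ there are three cases.

- If $u,v$ lie in the same step, it is a straight segment or the induction hypothesis applies.
- If they lie in consecutive steps with common end $z$, then $\|u-v\|=\|u-z\|+\|z-v\|$, because a replaced step has straight horizontal neighbours. Add the two estimates.
- Otherwise $\|u-v\|\ge b/2$. Indeed, before replacement the two steps are at distance at least $b$, and replacement only raises points, by at most $b/2$. The cells from $u$ to $v$ have total width at most $\|u-v\|+16b\le33\|u-v\|$. Per unit of width they have at most $21k$ edges and at most one marked edge.

The same additivity handles a vertex on a boundary column and a vertex of the main piece. For vertices on opposite boundary columns, $\|u-v\|\ge L$. This proves (11), and in particular $p$ is self-avoiding.

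*Most marked edges must be followed.* Set $t_e=1$ on the directed edges of $p$ and $t_e=\kappa$ on all others. By (1), $\omega$ contains a path $q$ with the same ends and cost at most $(1+\varepsilon)|p|$. Let $\xi$ count the edges of $q$ outside $p$, with multiplicity.

Number the vertices along $p$. Call its edge $(s-1,s)$ *followed* if $q$ first reaches a number at least $s$ along this edge. The followed edges occur in $q$ in the same order as in $p$.

Every other edge of $p$ is bypassed by a part of $q$ that joins two successive visits to $p$ and uses only edges outside $p$. These parts have total length at most $\xi$. By (11), at most $693k\xi\le\kappa\xi/2$ edges are not followed. Consequently

$$(1+\varepsilon)|p|\ge|p|-\kappa\xi/2+\kappa\xi,\qquad\text{so}\qquad \xi\le\frac{44k\varepsilon L}{\kappa}.$$

By (11) again, at most $33\xi\le\varepsilon L$ marked edges are not followed. Thus $\omega$ contains at least three quarters of the marked edges in their order along $p$.

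*Different patterns share few letters.* Identify a horizontal edge with its left endpoint. All marked edges point in the same direction, determined by the parity of $j$. By construction they form a product $\mathcal X_c\times(y_0+\mathcal Y_c)$ with $|\mathcal X_c|=L/8^j$.

Say that binary position $s$ has level $i$ if $c_{i+1}\le s<c_i$, where $c_{j+1}=0$. Pieces of level $i$ project onto dyadic intervals of length $a_i$, and a row meets at most one such piece over each interval. These pieces run from left to right exactly when $i$ is even.

Hence the marked edges of a row are traversed in the following order $\prec_c$: for $x<x'$, we have $x\prec_c x'$ exactly when the highest bit in which they differ has even level.

Call a row $y\in\{0,\dots,L-1\}$ *good for $c$* if $\omega$ contains at least half of $\mathcal X_c\times\{y\}$ in the order $\prec_c$. For each $y_0$, at least half of the rows in $y_0+\mathcal Y_c$ are good. Each row arises from at most $|\mathcal Y_c|$ values of $y_0$, so there are at least $L/4$ good rows.

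Fix one such subsequence for each good row, and let $\Pi_c$ be the set of positions of $\omega$ that they occupy. Then

$$|\Pi_c|\ge L^2/8^{j+1}.$$

For two patterns $c,c'$, exactly $\|c-c'\|$ bits have levels of different parity. If $x\ne x'$ differ only in these bits, then $\prec_c$ and $\prec_{c'}$ order them oppositely. So in one row they cannot both occupy positions of $\Pi_c\cap\Pi_{c'}$. It follows that

$$|\Pi_c\cap\Pi_{c'}|\le L^2\,2^{-\|c-c'\|},\qquad\sum_{c'}|\Pi_c\cap\Pi_{c'}|\le3^jL^2.$$

Finally, the Cauchy–Schwarz inequality gives

$$|\omega|\ge\frac{\bigl(\sum_c|\Pi_c|\bigr)^2}{\sum_{c,c'}|\Pi_c\cap\Pi_{c'}|}\ge\frac{g^{2j}L^4\,64^{-j-1}}{g^j\,3^jL^2},$$

which is (10). ∎

## 6. Use of orderings for the characteristic function

Let $\gamma>0$ be the logit parameter. Put

$$Z_{uv}(t)=\sum_{p\in P_{uv}}e^{-g_p(t)/\gamma},\qquad Z^\omega_{uv}(t)=\sum_{p\in P^\omega_{uv}}e^{-g_p(t)/\gamma}.$$

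In the second sum each path is counted once, however many times it occurs in $\omega$.

This sum can be computed in one pass. Fix a source $u$ and start with $y_e=0$ for all $e$. On reading a letter $e=(v,v')$, set

$$y_e\leftarrow \exp(-t_e/\gamma)\Bigl(\mathbf 1_{v=u}+\sum_{e'\text{ entering }v}y_{e'}\Bigr).\tag{12}$$

A path $pe$ is contained in a word $Xe$ exactly when $p$ is contained in $X$. So $y_e$ is always the total weight of the distinct paths from $u$ that end with $e$ and are contained in the prefix read so far. At the end, $Z^\omega_{uv}=\sum_{e\text{ entering }v}y_e$ for $v\ne u$. If the sums at the vertices are kept in balanced binary trees, the pass takes $O(|\omega|\ln m)$ arithmetic operations.

Property (1) alone does not control this sum, since the ordering might discard most of the good paths. A universal word does control it.

**Theorem 4.** *Suppose that, for some $\alpha\in(0,1)$,*

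$$\bar Z=\max_{u,v}Z_{uv}\bigl((1-\alpha)\bar t\bigr)<\infty,$$

*where the empty path is included when $u=v$. Put*

$$K=\Bigl\lceil\frac{2\kappa+1}{\alpha}\Bigr\rceil,\qquad R=\Bigl\lceil\frac\gamma\alpha\ln\bigl(2\bar Z(1+4\gamma/\varepsilon)^2\bigr)\Bigr\rceil,$$

*and let $\omega$ be the projection of a $(K,R,\varepsilon/2)$-universal word. Then, for all $t\in\mathcal T_\kappa$ and $u\ne v$,*

$$Z_{uv}\bigl((1+\varepsilon)t\bigr)\le Z^\omega_{uv}(t)\le Z_{uv}(t).\tag{13}$$

*The word $\omega$ can be chosen with length at most $R$ times the bound of Theorem 1, or of Theorem 2 for planar two-way networks, with $J=O(\kappa\alpha^{-1}\ln(2/\varepsilon))$.*

*Proof.* The length bound follows from the Proposition, and the right inequality is immediate.

For each $p\in P_{uv}$, viewed in $\hat G$, fix a repair $q$ in the universal word that satisfies (2) with $\varepsilon/2$. Unit edges have costs in $[1,2\kappa]$, and $\alpha K-2\kappa\ge1$. Therefore

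$$\begin{aligned}(1+\varepsilon)g_p-g_q&\ge(1-\alpha)\sum g_{b_i}+\alpha\Bigl(\sum|b_i|+\frac\varepsilon2|p|\Bigr)+\frac\varepsilon2|p|-2\kappa\sum|c_i|\\&\ge(1-\alpha)\sum g_{b_i}+\alpha Rk+\frac\varepsilon2|q|.\end{aligned}\tag{14}$$

Given $q$, the path $p$ is determined by the number $k$ of patches, the $2k$ positions of their ends in $q$, and the removed paths $b_i$. There are at most $\binom{|q|+2k}{2k}$ choices for the positions, and they determine the ends of each $b_i$.

For prescribed ends, the sum of $e^{-(1-\alpha)g_b/\gamma}$ over paths $b$ of $\hat G$ is at most $1+\bar Z\le2\bar Z$. Indeed, at most one such path avoids the original vertices. Every other consists of a forced initial part, a path of $G$ and a forced final part.

Put $z^2=2\bar Ze^{-\alpha R/\gamma}$ with $z>0$. The choice of $R$ gives $z<1$ and $(1-z)^{-1}\le1+\varepsilon/(4\gamma)\le e^{\varepsilon/(4\gamma)}$. By (14), and since $|q|\ge1$,

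$$\sum_{p\mapsto q}e^{-((1+\varepsilon)g_p-g_q)/\gamma}\le e^{-\varepsilon|q|/(2\gamma)}\sum_{k\ge0}\binom{|q|+2k}{2k}z^{2k}\le e^{-\varepsilon|q|/(2\gamma)}(1-z)^{-|q|-1}\le1.$$

Multiplying by $e^{-g_q/\gamma}$ and summing over $q\in P^\omega_{uv}$ proves (13). ∎

We now return to equilibria. Let $d_{uv}$ be the demands, $x_p$ the path flows and $f_e$ the edge flows. Let $\sigma_e$ be the convex edge potentials of the Beckmann or stable dynamics model, with conjugates $\sigma_e^*$. The primal and dual objectives of [1], taken over all paths, are

$$\mathcal F(x)=\sum_e\sigma_e(f_e)+\gamma\sum_{u,v}\sum_{p\in P_{uv}}x_p\ln\frac{x_p}{d_{uv}},\qquad\Phi(t)=\gamma\sum_{u,v}d_{uv}\ln Z_{uv}(t)+\sum_e\sigma_e^*(t_e).$$

Replacing $Z$ by $Z^\omega$ gives the dual objective $\Phi^\omega$ of the same model on the fixed route sets $P^\omega_{uv}$.

Let $C(t)=\sum_{u,v}d_{uv}\,\mathbb E\,g_p(t)$ be the total travel time under logit choice among all paths. Jensen's inequality gives

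$$Z_{uv}((1+\varepsilon)t)\ge Z_{uv}(t)\,e^{-\varepsilon\,\mathbb E g_p(t)/\gamma}.$$

Under the assumptions of Theorem 4, we conclude that

$$\Phi^\omega(t)\le\Phi(t)\le\Phi^\omega(t)+\varepsilon C(t),\qquad t\in\mathcal T_\kappa.\tag{15}$$

**Remark.** Inequality (15) can be used in two ways.

- Suppose a primal-dual method on the route sets $P^\omega_{uv}$ returns $(x,t)$ with duality gap $\mathcal F(x)+\Phi^\omega(t)\le\eta$ and $t\in\mathcal T_\kappa$. Then the gap in the model with all paths is at most $\eta+\varepsilon C(t)$. The congestion bound only has to be checked at the output.
- Suppose the true equilibrium costs lie in $\mathcal T_\kappa$. Then any $\eta$-minimizer $t$ of $\Phi^\omega$ on $\mathcal T_\kappa$ satisfies $\Phi(t)-\min\Phi\le\eta+\varepsilon C(t)$.

For $\gamma=0$ no convergence assumption is needed. By (1), at a Wardrop equilibrium on the routes of a $(\kappa,\varepsilon)$-ordering, with costs in $\mathcal T_\kappa$, every used route is within a factor $1+\varepsilon$ of the best route in the whole network.

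In conclusion, we compare the cost of one iteration. Applying reverse-mode differentiation to (12) gives the restricted characteristic function and its gradient in $O(S|\omega|\ln m)$ operations. Let $\kappa,\varepsilon,\alpha,\gamma$ be fixed, and let $N$ and $\bar Z$ be polynomial in $m$. At the price of the error (15), the estimate $O(SHm)$ is then replaced by

$$Sm^{1+o(1)}\ \text{ for arbitrary networks},\qquad Sm(\ln m)^{O(1)}\ \text{ for planar two-way networks}.$$

It remains open whether, for fixed $\kappa$ and $\varepsilon$, a polylogarithmic blow-up suffices for every directed network.
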